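# A Square Law for the Gain from Pooling Lag Bayes Factors in Stationary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge with unknown delay can be detected by summing its lag Bayes factors or by thresholding the largest. Maadi and Cripps [2026] advocate the sum, because correlated lags divide the evidence. We determine how much can be gained at a matched false-alarm rate. We work in the local Gaussian limit of their model for one edge, with a stationary parent, a uniformly distributed lag and both error rates equal to $\alpha\le 1/20$. If any test succeeds at normalised sample size $n$, the largest Bayes factor succeeds at $32n^2/\log(1/\alpha)$, whatever the autocorrelation and the number $L$ of lags. We construct stationary parents for which pooling attains this quadratic separation up to an absolute constant. For fixed $\alpha$, the largest possible saving is a factor $\sqrt{\log L}$, to within $O(\sqrt{\log\log L})$. It is below 7 for AR(1) parents with nonnegative correlation, and can be of order $\log L$ without stationarity. Finally, in finite samples, suitable lag-specific thresholds come within a factor 1.478 of the pooled Bayes error.

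## 1 INTRODUCTION

Longitudinal causal discovery must often decide whether one variable affects another without knowing the delay. Jin et al. [2025] attach an inclusion indicator to every lag of a directed cyclic graph. With correlated predictors, all such indicators can stay below the selection threshold although their combined evidence is strong [Barbieri et al., 2021]. Maadi and Cripps [2026] therefore use one categorical lag variable, whose edge odds are a weighted sum of Bayes factors. Their Proposition 3 shows that, under uniform lag weights and calibrated priors, the resulting edge probability dominates every per-lag probability.

That inequality holds for absent edges too, so it does not measure a gain in detection. We ask how much data the sum, or any improvement on it, can save over the largest Bayes factor when the false-alarm rates agree.

The comparison is between an average likelihood ratio and a scan statistic. Chan and Walther [2013] resolve it for interval signals of unknown length. For general combinatorial classes, Addario-Berry et al. [2010] bound the scan through the expected Gaussian maximum, and the optimal test through the second-moment method of Arias-Castro et al. [2008]. They suspect that the scan can be far from optimal, but the expected maximum can be arbitrarily large even when detection is easy. Wei et al. [2019] characterise the generalised likelihood ratio test for convex cones and exhibit a cone on which it is suboptimal. Lag alternatives form a union of lines, so that characterisation does not apply. We know of no earlier dimension-free comparison of the two tests over all stationary designs. We make three contributions.

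1. **A square law** (Section 3; Theorem 1). In the local limit with a stationary parent, the scan needs at most a constant times the square of the optimal sample size. No decay of correlations is assumed.
2. **Designs that attain it** (Section 4; Theorems 2–3). A random intercept plus seasonal components with coprime periods gives a quadratic separation, achieved by the pooled statistic itself. A variant shows that the worst-case saving is $(\log L)^{1/2+o(1)}$ for fixed error rates.
3. **The role of the common threshold** (Section 5; Theorem 4). With lag-specific thresholds, the per-lag rule loses at most a factor $1.4776\ldots$ in Bayes error. This factor is optimal over general random designs when the thresholds are fixed in advance.

## 2 LAG DETECTION MODEL

We isolate one ordered pair and treat the other terms of its structural equation as known. For independent, identically distributed units $i=1,\dots,N$,
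$$Y_i=\beta X_{i\ell}+E_i,\qquad \ell\in\{1,\dots,L\}.$$
Here $X_{ij}$ is the parent's value $j$ steps earlier, and $E_i$ is independent Laplace noise of scale $\sigma$. Let $\mathrm{BF}_j$ be the Bayes factor of lag $j$ against $\beta=0$ under a fixed centred normal slab, with the latent Laplace precisions integrated out.

**Assumption 1 (Stationary Design)** *The parent is stationary with mean zero, variance one and autocorrelation $r$. Also $L\ge2$ and $0<\alpha\le1/20$.*

**Local limit.** Fix $L$, put $\beta=\sigma\mu/\sqrt N$ and let $N\to\infty$. By local asymptotic normality [van der Vaart, 1998, Ch. 7], the scores $N^{-1/2}\sum_iX_{ij}\operatorname{sign}(Y_i)$ converge in law to
$$Z_j=\xi_j+\mu\,r(j-\ell),\qquad j=1,\dots,L,\tag{1}$$
where $(\xi_j)_{j\in\mathbb Z}$ is centred Gaussian with covariance $r$. Write $P_{\mu,\ell}$ for this law. Its density with respect to the null law $P_0$ is $\exp(\mu Z_\ell-\mu^2/2)$.

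The Laplace log-likelihood is concave, so its local expansion can be integrated against the slab. Thus the $\sqrt N\,\mathrm{BF}_j$ converge jointly to a common multiple of $e^{Z_j^2/2}$. Sections 3–4 concern experiment (1), in which $\mu^2=N\beta^2/\sigma^2$ is the normalised sample size.

**The two rules.** The categorical rule with uniform weights and the per-lag rule threshold, respectively,
$$S=\sum_{j=1}^Le^{Z_j^2/2}\qquad\text{and}\qquad M=\max_{j\le L}|Z_j|.$$
The second is the comparator in Appendix J of Maadi and Cripps [2026], where each inclusion probability is the same increasing function of its own Bayes factor. The full joint posterior under independent indicators gives this comparator in the limit of small prior inclusion probability, with the cutoff rescaled.

**Definition 1 (Required Sample Sizes)** *Calibrate $M$ and $S$ to reject with null probability $\alpha$. Let $n_{\max}$ and $n_{\rm pool}$ be the suprema of those $\mu^2$ at which the respective test has power below $1-\alpha$ for some lag. Let $n_{\rm opt}$ be the infimum of those $\mu^2$ at which some level-$\alpha$ test, allowed to know $\mu$, has power at least $1-\alpha$ averaged uniformly over lags.*

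Write $a=\log(1/\alpha)$, $\bar\Phi$ for the normal upper tail and $z_\alpha=\bar\Phi^{-1}(\alpha)$. An oracle who knows the lag needs $n_{\rm or}=4z_\alpha^2$, and $n_{\rm or}\le n_{\rm opt}\le\min(n_{\rm pool},n_{\max})$. We have $e^{-4z^2/3}\le\bar\Phi(z)\le\frac12e^{-z^2/2}$ for $z\ge1.64$. Together with a union bound, this gives
$$3a\le n_{\rm or}\le8a,\qquad n_{\max}\le(z_{\alpha/(2L)}+z_\alpha)^2\le8(a+\log L).\tag{2}$$
The elementary bound on the gain $n_{\max}/n_{\rm opt}$ is therefore of order $\log L$.

## 3 LIMITS OF POOLING

### 3.1 THE SQUARE LAW

A single failure of the maximum test constrains the whole autocorrelation function.

**Lemma 1 (Failure Forces Decorrelation)** *Under Assumption 1, suppose the maximum test has power below $1-\alpha$ at some $(\mu,\ell)$. Let $h=\lceil L/2\rceil$. Then for every $\rho>0$,*
$$\#\{0\le k<h:r(k)\ge\rho\}\le6h\,\alpha^{-2}e^{-\mu^2\rho^2/4}.$$

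**Theorem 1 (Square Law)** *In experiment (1), under Assumption 1,*
$$n_{\max}\le\frac{32\,n_{\rm opt}^2}{\log(1/\alpha)},\qquad \frac{n_{\max}}{n_{\rm opt}}\le16\sqrt{1+\frac{\log L}{\log(1/\alpha)}}.$$

*Proof sketch; full proofs in Appendix A.* The signal raises every lag that is correlated with the true one. By stationarity, the noise maximum over a dense set of lags is close to the global maximum. The test can therefore fail only if such sets are sparse, which is Lemma 1. The lemma bounds the second moment of the mixture likelihood ratio, and hence the power of every test. The expected maximum is never estimated. □

**Remark 1 (Half the Price of an Unknown Lag)** *By (2), Theorem 1 gives $n_{\rm opt}\ge\frac1{16}\sqrt{n_{\rm or}\,n_{\max}}$. On a logarithmic scale, and up to an additive constant, no method closes more than half of the gap between the per-lag rule and the oracle.*

**Remark 2 (Other Symmetric Problems)** *Theorem 1 also holds for any correlation matrix invariant under a transitive permutation group (Appendix A.3). This covers the clique and perfect-matching classes of Addario-Berry et al. [2010].*

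### 3.2 AUTOREGRESSIVE PARENTS

The AR(1) parent that motivates categorical lag selection is far from extremal.

**Proposition 1 (Bounded Gain)** *Under Assumption 1, if $r(k)=\varphi^{|k|}$ with $0\le\varphi<1$, then $n_{\max}<7n_{\rm opt}$.*

*Proof.* See Appendix B. □

## 4 EXTREMAL DESIGNS

Take distinct primes $p_1,\dots,p_K$ with product $\Pi\le L$, and a $p_i$-periodic autocorrelation $r_i$ for each $i$. For $0<\varepsilon<1$, set
$$r(k)=\varepsilon+\frac{1-\varepsilon}{K}\sum_{i=1}^Kr_i(k).\tag{3}$$
This describes a parent with a weak random intercept and $K$ independent seasonal components.

**Lemma 2 (Pooling Finds the Intercept)** *For $\alpha\le1/20$, every design (3) has $n_{\rm pool}\le256a/\varepsilon$.*

**Theorem 2 (The Square Is Attained)** *For every $\alpha\le1/20$ and $0<\varepsilon<1$, there are $L$ and a stationary design with $r(1)\ge1-\varepsilon$ for which*
$$\frac{a}{12\varepsilon}\le n_{\rm opt}\le n_{\rm pool}\le\frac{256a}{\varepsilon},\qquad n_{\max}\ge\frac{a}{4\varepsilon^2}.$$

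The first bound of Theorem 1 is thus optimal up to an absolute constant, including its dependence on $\alpha$.

**Theorem 3 (Dependence on the Number of Lags)** *There is an absolute $c>0$ with the following property. For $\alpha\le1/20$ and every $L\ge L_0(\alpha)$, some stationary design has*
$$\frac{n_{\max}}{n_{\rm pool}}\ge c\sqrt{\frac{\log L}{\log(1/\alpha)\,\log\log L}}.$$

*Proof sketch; full proofs in Appendix C.* By the Chinese remainder theorem, the maximum selects the best phase of each seasonal component separately. It is therefore asymptotically normal, with some standard deviation $s$. The signal moves it by only $\mu\varepsilon$, so the scan needs $\mu^2\gtrsim as^2/\varepsilon^2$. Sinusoidal components keep $s$ bounded below, which gives Theorem 2. Seasonal dummies have $s^2\asymp1/\log K$ but hide signals as large as $\mu^2\asymp\log L$, which gives Theorem 3. □

**Remark 3 (Stationarity Is Needed)** *Let $L=2k$. With independent standard normals $g,g',g_j$, take noise $g$ at every lag $j\le k$, and $(g'+g_j)/\sqrt2$ at lags $j>k$. Testing $Z_1$ and the average of the last $k$ scores, each at level $\alpha/2$, gives $n_{\rm opt}=O(a)$. The critical value of $M$ is $t\ge(1-o(1))\sqrt{\log k}$, and a signal $\mu=t/2$ at lag 1 has power at most $\alpha+o(1)$. Hence $n_{\max}\asymp\log L$. This adapts the product-cone idea of Wei et al. [2019].*

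For fixed $\alpha$, the largest gains are as follows.

| Designs | Largest $n_{\max}/n_{\rm opt}$ |
|---|---|
| AR(1), $0\le\varphi<1$ | at most 7 |
| Stationary | $(\log L)^{1/2+o(1)}$ |
| Arbitrary correlation | $\Theta(\log L)$ |

Adjacent-lag correlation does not govern the gain. Unbounded gains occur with $r(1)\to1$ in Theorem 2, and with $r(1)\to0$ in the construction for Theorem 3.

## 5 LAG-SPECIFIC THRESHOLDS

The separations above use one threshold for all lags. Unequal critical values are known to repair multiscale scans [Dümbgen and Spokoiny, 2001]. We quantify their effect here, without a Gaussian limit or stationarity.

Let $\pi_0>0$ and $\pi_1,\dots,\pi_L$ be the prior probabilities of no edge and of each lag. Put $x_j=\pi_j\mathrm{BF}_j/\pi_0$ and $O=\sum_jx_j$. The categorical rule declares an edge when $O>1$. It attains the least prior-averaged error probability, denoted $R^*$. Let $\kappa=0.4776\ldots$ be the positive solution of $\kappa^2e^{1+\kappa}=1$.

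**Theorem 4 (Sharp Error Ratio)**

*(a) In any model with these Bayes factors, there are deterministic $t_1,\dots,t_L$ such that declaring an edge when some $x_j>t_j$ has error at most $(1+\kappa)R^*$.*

*(b) No smaller factor holds over all Laplace regressions with a normal slab and a random, possibly non-stationary design, when the thresholds are fixed before the design is observed.*

*Proof.* See Appendix D. Part (a) uses the exponential race behind the Gumbel-max identity [Yellott, 1977]. □

With all other parameters integrated out, part (a) applies to each pair of a full graph. Summing over pairs gives the same factor for the prior-expected Hamming error in lagged edges.

## 6 CONCLUSION

In the local limit with a stationary parent, pooling can reduce the normalised sample size to the order of its square root, and no method can do better. The extremal designs need very long lag windows. At the value $L=4$ used in the lag-selection simulations of Maadi and Cripps [2026], (2) already caps the local gain at 1.6 for $\alpha=0.05$.

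We have not closed the factor $\sqrt{\log\log L}$ between Theorems 1 and 3, or optimised the constant 32. Our lower bounds for the per-lag rule concern the largest Bayes factor. They do not cover every tuning of the joint independent-indicator posterior.

## A PROOF OF THE SQUARE LAW

Throughout, $t$ is the critical value of $M$. If $F$ is a maximum of jointly Gaussian unit-variance variables, Gaussian concentration bounds each tail of $F-\mathbb EF$ at distance $x$ by $e^{-x^2/2}$. Consequently, for $d>0$,
$$P(F\le u)\,P(F\ge u+d)\le e^{-d^2/4}.\tag{4}$$
Indeed, if $\mathbb EF\in[u,u+d]$, multiply the two tail bounds. Otherwise one factor is at most $e^{-d^2/2}$.

### A.1 PROOF OF LEMMA 1

By symmetry take $\mu\ge0$; the case $\mu=0$ is trivial. Let $A=\{0\le k<h:r(k)\ge\rho\}$, which we may assume nonempty, and let $F=\max_{k\in A}\xi_k$.

**Step 1: Lower tail.** Since $2h\le L+1$, one of $\ell+A$ and $\ell-A$ lies in $\{1,\dots,L\}$. On that set the signal is at least $\mu\rho$. The noise maximum there has the law of $F$, because a stationary Gaussian sequence is invariant under shifts and reflections. Hence
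$$P(F\le t-\mu\rho)\ge P_{\mu,\ell}(M\le t)>\alpha.$$

**Step 2: Upper tail.** Consider the translates $s+A$ for $2-h\le s\le L$. There are at most $3h$ of them, and each $j\in\{1,\dots,L\}$ lies in exactly $|A|$. Therefore
$$|A|\,\mathbf 1\Big\{\max_{1\le j\le L}\xi_j>t\Big\}\le\sum_s\mathbf 1\Big\{\max_{j\in s+A}\xi_j>t\Big\}.$$
The event on the left has probability at least $\alpha/2$, by symmetry of $\xi$. Taking expectations gives $P(F>t)\ge\alpha|A|/(6h)$.

Now (4), with $d=\mu\rho$, gives $\alpha^2|A|/(6h)\le e^{-\mu^2\rho^2/4}$. □

### A.2 PROOF OF THEOREM 1

Suppose a level-$\alpha$ test $\psi$ has average power at least $1-\alpha$ at amplitude $\sqrt n$. Put $\Lambda=L^{-1}\sum_je^{\sqrt nZ_j-n/2}$. Cauchy–Schwarz applied to $\mathbb E_0[\psi\Lambda]$ gives
$$\frac{(1-\alpha)^2}{\alpha}\le\mathbb E_0\Lambda^2=\frac1{L^2}\sum_{j,k}e^{nr(j-k)}.\tag{5}$$

Let $\Lambda'$ and $\Lambda''$ be the corresponding averages over the first and last $h$ lags. They have the same null law, and $\Lambda\le(h/L)(\Lambda'+\Lambda'')$. Since $2h/L\le4/3$,
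$$\mathbb E_0\Lambda^2\le\tfrac{16}9\,\mathbb Ee^{nr(D)},\tag{6}$$
where $D=|U-U'|$ for independent uniform $U,U'\in\{1,\dots,h\}$.

Suppose the maximum test fails at amplitude $\mu>0$, and put $b=\log(12/\alpha^2)$. Since $P(D=k)\le2/h$, Lemma 1 gives, for $\rho>0$,
$$P(r(D)\ge\rho)\le e^{b-\mu^2\rho^2/4}\le e^{2b-\sqrt b\,\mu\rho}.\tag{7}$$
The last step is $(\mu\rho/2-\sqrt b)^2\ge0$. Thus $\sqrt b\,\mu\,r(D)$ is stochastically dominated by $2b+V$, with $V$ standard exponential.

If $n\le\mu\sqrt b/8$, then (6) yields
$$\mathbb E_0\Lambda^2\le\tfrac{16}9\,\mathbb Ee^{(2b+V)/8}=\tfrac{16}9\cdot\tfrac87\cdot12^{1/4}\alpha^{-1/2}<3.8\,\alpha^{-1/2}.$$
But $(1-\alpha)^2/\alpha>4\alpha^{-1/2}$ for $\alpha\le1/20$, which contradicts (5). Hence $\mu^2<64n^2/b\le32n^2/a$.

Taking the supremum over $\mu$ and the infimum over $n$ proves the first claim. It rearranges to $n_{\max}/n_{\rm opt}\le\sqrt{32n_{\max}/a}$, and (2) gives the second. □

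### A.3 TRANSITIVE DESIGNS

Let the correlation matrix $C$ be invariant under a transitive group, with signal $\mu C_{\cdot\ell}$. Take $A=\{j:C_{j\ell}\ge\rho\}$ and $F=\max_{j\in A}\xi_j$. The conclusion of Step 1 is immediate.

A uniformly random image of $A$ contains any given index with probability $|A|/L$. Step 2 therefore gives $P(F>t)\ge\alpha|A|/(2L)$. By transitivity, (7) holds with $r(D)$ replaced by a uniformly random entry of $C$. The rest of the proof applies without the halving step (6). □

## B AUTOREGRESSIVE PARENTS

Put $d=1-\varphi$. Split the lags into $B\le1+Ld$ consecutive blocks of length at most $\lceil1/d\rceil$. We have $\mathbb E(\xi_j-\xi_k)^2\le2d|j-k|$. Sudakov–Fernique comparison with Brownian motion on $[0,2]$ therefore bounds each expected block maximum by $2/\sqrt\pi$. Concentration and a union bound give
$$\sqrt{n_{\max}}\le t+z_\alpha\le2/\sqrt\pi+\sqrt{2\log(2B/\alpha)}+z_\alpha.$$

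For $0\le r\le1$, convexity gives $e^{nr}\le1+(e^n-1)r$. So (5) implies $18\le1+2(e^n-1)/(Ld)$, and hence $n_{\rm opt}\ge\log B$. Also $n_{\rm opt}\ge4z_\alpha^2\ge\max(3a,10.8)$. Therefore
$$\sqrt{n_{\max}/n_{\rm opt}}\le0.35+\sqrt{0.13+2+2/3}+0.5<\sqrt7.\qquad\square$$

## C PERIODIC DESIGNS

Realise the noise for (3) as
$$\xi_j=\sqrt\varepsilon\,g_0+\sqrt{(1-\varepsilon)/K}\,\sum_i\xi_j^{(i)}.$$
Here $g_0$ is standard normal, $\xi^{(i)}$ is centred Gaussian with covariance $r_i$, and all components are independent. Tilting by $e^{\mu\xi_\ell-\mu^2/2}$ produces $P_{\mu,\ell}$. The tilt shifts $g_0$ by $\mu\sqrt\varepsilon$ and shifts $\xi^{(i)}_j$ by $x\,r_i(j-\ell)$, where $x=\mu\sqrt{(1-\varepsilon)/K}$.

### C.1 PROOF OF LEMMA 2

**Step 1: Critical value.** Let $S^\circ=\Pi^{-1}\sum_{j=1}^{\Pi}e^{Z_j^2/2}$. A Gaussian integral gives
$$\mathbb E_0[S^\circ\mid g_0]=\varepsilon^{-1/2}e^{g_0^2/2}.$$
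Put $y=\sqrt{2\log(2/\alpha)}\le1.6\sqrt a$. Then $P_0(|g_0|>y)\le\alpha/2$ and $\mathbb E_0[S^\circ;|g_0|\le y]=2y/\sqrt{2\pi\varepsilon}$. By Markov's inequality,
$$P_0(S^\circ>\tau)\le\alpha,\qquad\tau=\frac{4y}{\alpha\sqrt{2\pi\varepsilon}}.$$
With $q=\lfloor L/\Pi\rfloor\ge1$, periodicity gives $q\Pi S^\circ\le S\le2q\Pi S^\circ$. The pooled test therefore rejects whenever $S^\circ>2\tau$.

**Step 2: Power.** Set $\mu=16\sqrt{a/\varepsilon}$. Let $\bar P$ be the mixture with amplitude uniform on $[\mu/2,\mu]$ and lag uniform on $\{1,\dots,\Pi\}$. Extending the amplitude integral to $\mathbb R$ shows that $d\bar P/dP_0\le2\sqrt{2\pi}\,S^\circ/\mu$. Splitting according to whether $g_0\le2\sqrt a$ gives
$$\bar P(S^\circ\le2\tau)\le\bar\Phi(6\sqrt a)+\frac{4\sqrt{2\pi}\,\tau}{\mu}\,\bar\Phi(2\sqrt a)\le\frac{\alpha^{18}}2+\frac{\alpha y}{2\sqrt a}<\alpha.$$

By cyclic symmetry, $P_{u,\ell}(S^\circ\le2\tau)$ does not depend on $\ell$. It is nonincreasing in $|u|$, because the probability of a symmetric convex set decreases as the Gaussian mean moves outward along a ray [Anderson, 1955]. It is therefore below $\alpha$ whenever $|u|\ge\mu$. □

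### C.2 A FAILURE CRITERION

Let $W^\pm=\max_{j\le L}(\pm\xi_j)$. These two variables have the same law. Every combination of residues modulo the $p_i$ occurs among the lags, so
$$W^\pm=\pm\sqrt\varepsilon\,g_0+\sqrt{(1-\varepsilon)/K}\,\sum_i\max_j(\pm\xi_j^{(i)}).\tag{8}$$
The same identity holds for $\max_j(\pm Z_j)$ with the shifted components.

Fix $\alpha$, and couple $Z$ to $\xi$ through (1). Suppose that along a sequence of designs, for some centrings $m$ and scales $s$,
$$\frac{W^+-m}{s}\Rightarrow\mathcal N(0,1),\qquad\max_j(\pm Z_j)\le W^\pm\pm\mu\varepsilon+o_P(s),\qquad\mu\varepsilon=sz_\alpha.\tag{9}$$
Under the null $M\ge W^+$, so $t\ge m+s(z_\alpha-o(1))$. A union bound over the two signs bounds the power by $\frac12+\bar\Phi(2z_\alpha)+o(1)$. This is eventually below $1-\alpha$, and then $n_{\max}\ge\mu^2$.

### C.3 PROOF OF THEOREM 2

Take distinct primes $p_i\ge K$, $L=\Pi$ and $r_i(k)=\cos(2\pi k/p_i)$. Fix
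$$s^2=\varepsilon+(1-\varepsilon)(2-\pi/2),\qquad\mu=sz_\alpha/\varepsilon,$$
and let $K\to\infty$. Then $r(1)\to1$ and $x=O(K^{-1/2})$.

We may write $\xi_j^{(i)}=\langle G_i,u_{ij}\rangle$, with $G_i$ standard normal in $\mathbb R^2$ and $u_{ij}$ the unit vector at angle $2\pi j/p_i$. For every $v\in\mathbb R^2$,
$$0\le\|v\|-\max_j\langle v,u_{ij}\rangle\le\frac{\pi^2\|v\|}{2K^2}.$$
Up to a total error $o_P(1)$, each maximum in (8) can thus be replaced by $\|G_i\|$, or by $\|G_i+xu_{i\ell}\|$ under the alternative. Since $\operatorname{Var}\|G_i\|=2-\pi/2$, the central limit theorem gives the first condition of (9).

The differences $\|G_i+xu_{i\ell}\|-\|G_i\|$ are independent and bounded by $x$ in absolute value. Their means are $O(x^2)$, because $\mathbb E\|G_i+xu_{i\ell}\|$ is a smooth even function of $x$. Their sum divided by $\sqrt K$ has mean $O(K^{-1/2})$ and variance $O(K^{-1})$. This gives the second condition.

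For large $K$, (2) now gives $n_{\max}\ge s^2z_\alpha^2/\varepsilon^2\ge a/(4\varepsilon^2)$. Lemma 2 bounds $n_{\rm pool}$. Theorem 1 gives $n_{\rm opt}\ge\sqrt{an_{\max}/32}\ge a/(12\varepsilon)$. □

### C.4 PROOF OF THEOREM 3

Let $K=\lfloor\log L/(5\log\log L)\rfloor$. For large $L$, the prime number theorem provides $K$ distinct primes in $[K^4,2K^4]$. Their product is at most $K^{5K}\le L$. Take $r_i(k)=\mathbf 1\{p_i\text{ divides }k\}$ and
$$s=\frac{\pi}{\sqrt{48\log K}},\qquad\mu=\sqrt{K\log K},\qquad\varepsilon=\frac{sz_\alpha}{\mu}.$$

One period of $\xi^{(i)}$ consists of $p_i$ independent standard normals. The maximum of $p$ such variables, suitably centred and multiplied by $\sqrt{2\log p}$, converges to the Gumbel law with all moments [Pickands, 1968]. That law has variance $\pi^2/6$. Uniformly in $i$, the maxima in (8) therefore have variance $(1+o(1))s^2$ and third absolute central moment $O(s^3)$. Since $\sqrt\varepsilon=o(s)$, Lyapunov's theorem gives the first condition of (9).

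The alternative raises one coordinate in each period by $x\le\sqrt{\log K}$. This cannot increase $\max_j(-\xi^{(i)}_j)$. It changes $\max_j\xi_j^{(i)}$ only if the raised coordinate is the largest after the shift. That event has null probability $1/p_i$, and the component's likelihood ratio has second moment $e^{x^2}$. By Cauchy–Schwarz, its probability under the alternative is at most
$$(e^{x^2}/p_i)^{1/2}\le K^{-3/2}.$$
With probability at least $1-K^{-1/2}$, no component maximum increases. This gives the second condition.

Thus $n_{\max}\ge\mu^2$ for large $L$. By Lemma 2 and (2),
$$\frac{n_{\max}}{n_{\rm pool}}\ge\frac{\mu^2\varepsilon}{256a}=\frac{\pi z_\alpha\sqrt K}{256\sqrt{48}\,a}\ge\frac{\pi}{2048}\sqrt{\frac Ka}.\qquad\square$$

## D PROOF OF THEOREM 4

A rule with rejection region $\mathcal R$ has error $\pi_0\mathbb E_0[\mathbf 1_{\mathcal R}+O\,\mathbf 1_{\mathcal R^c}]$. In particular, $R^*=\pi_0\mathbb E_0\min(1,O)$.

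**Part (a).** Draw the $t_j$ independently from the exponential law of rate $\kappa$. Given the data, no threshold is exceeded with probability $e^{-\kappa O}$. The averaged integrand is therefore $1+(O-1)e^{-\kappa O}$.

For $O\le1$, this is at most $(1+\kappa)O$. For $O\ge1$, its maximum is $1+e^{-1-\kappa}/\kappa=1+\kappa$. The error averaged over thresholds is thus at most $(1+\kappa)R^*$, and some deterministic choice does at least as well.

**Part (b).** Fix a large integer $k$, and set $\pi_j/\pi_0=\delta=(1+1/\kappa)/k$ for every lag. Draw a set $J$ of lags whose size is $1$ or $k$, with probabilities proportional to $(1+\kappa)/\delta$ and $1$. Given its size, $J$ is uniform. Use $L$ responses, with design $X_{ij}=\theta\,\mathbf 1\{i=j\notin J\}$.

For $j\in J$ we have $x_j=\delta$. For $j\notin J$, $x_j$ depends only on $Y_j$, and tends to zero under the null as $\theta\to\infty$ by dominated convergence.

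Given thresholds, let $H=\{j:t_j<\delta\}$ and $u=|H|/L$. The rule rejects if $J$ meets $H$. Otherwise the lags in $H$ trigger rejection with a null probability that does not depend on $J$. Lags outside $H$ trigger rejection with null probability $o(1)$, uniformly over thresholds.

Let $\theta\to\infty$ and then $L\to\infty$, and use $O\ge\delta|J|$. After a common normalisation, the pooled error tends to $2+\kappa$. Up to a uniform $o(1)$, the error of the threshold rule is at least a convex combination of $f(u)$ and $f(1)$, where
$$f(u)=\frac{1+\kappa}{\delta}\,[u+\delta(1-u)]+1+\frac{(1-u)^k}{\kappa}.$$

Put $u=\delta y$. Since $f(\delta y)\ge(1+\kappa)y$, only bounded $y$ matter for the infimum. As $k\to\infty$,
$$\inf f\longrightarrow\inf_{y\ge0}\Big[(1+\kappa)(1+y)+1+\kappa^{-1}e^{-y(1+1/\kappa)}\Big].$$
The bracket is convex, and its derivative vanishes at $y=\kappa$. Its value there is $(1+\kappa)(2+\kappa)$. The ratio to the pooled error therefore approaches $1+\kappa$. □
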